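\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\done}{\hfill\rule{1.5ex}{1.5ex}}

\begin{document}

\title{Fast Debiasing of the LASSO Estimator without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debiased \textsc{Lasso} of Javanmard and Montanari \cite{JM} requires the solution of one quadratic program for each coordinate of the signal. Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} showed that the solutions are rescaled columns of the sensing matrix exactly when the tolerance $\mu$ lies in an explicit interval. Their proof uses Fenchel duality. We prove the whole theorem, including necessity and uniqueness, by expanding one square. The rescaled column is the shortest vector in a half-space that contains the feasible set, so it is optimal precisely when it is feasible. No dual problem, multiplier or outside result is needed. We also shorten the accompanying analysis of sub-Gaussian sensing matrices to a single tail bound, and correct its constant.
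\end{abstract}

\section{Introduction}
The \textsc{Lasso} \cite{Tib} estimates a sparse vector from fewer measurements than unknowns. Its $\ell_1$ penalty shrinks the estimate towards zero, and the resulting bias has to be removed before one can form confidence intervals or test hypotheses. The usual remedy is to add a weighted sum of the residuals to each coordinate.

Zhang and Zhang \cite{ZZ} and van de Geer et al.\ \cite{vdG} obtain the weights by regressing each column of the sensing matrix $\bs{A}$ on the others. Javanmard and Montanari \cite{JM} instead minimize the variance of the corrected estimate under a constraint that controls its bias. In Lemma~3.1 of the arXiv version of their paper, they bound this minimum from below. They retain one coordinate of the constraint, attach a Lagrange multiplier to it, minimize the Lagrangian, and then optimize over the multiplier.

Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} found that the program of \cite{JM} often has a closed-form solution. Their main result, Theorem~1 of \cite{BSSR}, gives the formula and the exact range of tolerances for which it is optimal.\footnote{All theorem numbers and comments concerning \cite{BSSR} refer to the arXiv version of February 2025. We have not examined the statements and proofs in the later journal version.} To prove it, they compute two convex conjugates, form the Fenchel dual, exhibit a dual point, and check that the primal and dual objective values agree. Weak duality then gives optimality, and strong convexity gives uniqueness. This is the only proof of the theorem that we know of in the literature.

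In this note, we replace all of those steps by one inequality. As in \cite{JM}, we retain one coordinate of the constraint. It defines a half-space, and the closed-form vector is the foot of the perpendicular from the origin to its boundary. Expanding a square about this vector, as in the textbook treatment of projections, shows that every other feasible vector is strictly longer. What remains is to read off when the vector is feasible, which we do as in \cite{BSSR}. The complete proof is in Appendix~\ref{app:main} and depends on nothing else in this note. As a secondary result, we give a short proof that the condition of the theorem holds for random matrices. The corresponding statement, Theorem~2 of \cite{BSSR}, turns out to need a different normalization of the sub-Gaussian norm.

\paragraph{Notation:} We follow the notation of \cite{BSSR}. The $n\times p$ matrix $\bs{A}$, where $p\geq 2$, has entries $a_{kj}$, rows $\bs{a}_{k.}\in\mathbb{R}^p$ and columns $\bs{a}_{.j}\in\mathbb{R}^n$. All vectors are column vectors. We write $\bs{e}_1,\ldots,\bs{e}_p$ for the standard basis of $\mathbb{R}^p$ and $[p]$ for $\{1,\ldots,p\}$. Logarithms are natural.

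\section{An Overview of the Debiasing Problem}
Let $\bs{y}=\bs{A\beta^*}+\bs{\eta}$, where $\bs{\beta^*}\in\mathbb{R}^p$ is sparse and $\bs{\eta}$ has independent $\mathcal{N}(0,\sigma^2)$ entries. From a \textsc{Lasso} estimate $\bs{\hat\beta_\lambda}$ and an $n\times p$ weight matrix $\bs{W}$, one forms the debiased estimate $\bs{\hat\beta_d}:=\bs{\hat\beta_\lambda}+\frac1n\bs{W}^\top(\bs{y}-\bs{A\hat\beta_\lambda})$. Its error is
\[
\bs{\hat\beta_d}-\bs{\beta^*}=\tfrac1n\bs{W}^\top\bs{\eta}+\left(\tfrac1n\bs{W}^\top\bs{A}-\bs{I}_p\right)(\bs{\beta^*}-\bs{\hat\beta_\lambda}).
\]
To keep both terms small, the $j^{\text{th}}$ column of $\bs{W}$ is chosen by solving
\begin{equation}\label{eq:P}
\mathcal{P}_j:\qquad \underset{\bs{w}\in\mathbb{R}^n}{\text{minimize}}\quad \tfrac1n\|\bs{w}\|_2^2
\qquad\text{subject to}\quad \left\|\tfrac1n\bs{A}^\top\bs{w}-\bs{e}_j\right\|_\infty\leq\mu .
\end{equation}
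This is the formulation of \cite{BSSR}. The program of \cite{JM} is obtained by substituting $\bs{w}=\bs{Am}$ and minimizing over $\bs{m}\in\mathbb{R}^p$.

\subsection{Random Sensing Matrices}
The main theorem is deterministic. The following assumptions from \cite{BSSR} are used only for the secondary results.
\begin{enumerate}
\item[\textbf{D1:}] The rows of $\bs{A}$ are i.i.d.\ with mean zero and covariance $\bs{\Sigma}$, and
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{\|\bs{u}\|_2=1}\ \sup_{q\geq1}\ q^{-1/2}\left(E|\bs{u}^\top\bs{\Sigma}^{-1/2}\bs{a}_{1.}|^q\right)^{1/q}<\infty .
\end{equation}
\item[\textbf{D2:}] The eigenvalues of $\bs{\Sigma}$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
\item[\textbf{D3:}] The matrix $\bs{\Sigma}$ is diagonal.
\end{enumerate}
We let $K$ denote any positive number such that
\begin{equation}\label{eq:K}
E\exp\left(\frac{(\bs{x}^\top\bs{a}_{1.})^2}{K^2\,\bs{x}^\top\bs{\Sigma x}}\right)\leq2\qquad\text{for all }\bs{x}\neq\bs{0}.
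\end{equation}
The least such $K$ is the sub-Gaussian norm of $\bs{\Sigma}^{-1/2}\bs{a}_{1.}$ in the normalization of \cite{Ver}. One may always take $K^2=2(1+e)\kappa^2$ (see Appendix~\ref{app:norms}).

\section{The Debiasing Matrix without Duality}
\subsection{Optimality of the Closed-Form Solution}
We first state the main theorem of \cite{BSSR}. It places no restriction on the rank of $\bs{A}$ or on the relative size of $n$ and $p$.

\begin{theorem}[{\cite[Theorem 1]{BSSR}}]\label{thm:main}
Suppose that every column of $\bs{A}$ is nonzero, and let $\mu\in\mathbb{R}$. Put
\begin{equation}\label{eq:v}
\rho:=\max_{i\neq j}\frac{|\bs{a}_{.i}^\top\bs{a}_{.j}|}{\|\bs{a}_{.j}\|_2^2}
\qquad\text{and}\qquad
\bs{v}_j:=\frac{n(1-\mu)}{\|\bs{a}_{.j}\|_2^2}\,\bs{a}_{.j}.
\end{equation}
Then $\bs{v}_j$ solves $\mathcal{P}_j$ for every $j\in[p]$ if and only if $\frac{\rho}{1+\rho}\leq\mu\leq1$. In that case each solution is unique.
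\end{theorem}
Appendix~\ref{app:main} contains the proof. Its key step is that, for $\mu\leq1$, every $\bs{w}$ feasible for $\mathcal{P}_j$ satisfies
\begin{equation}\label{eq:key}
\|\bs{w}\|_2^2\ \geq\ \|\bs{v}_j\|_2^2+\|\bs{w}-\bs{v}_j\|_2^2 .
\end{equation}

\paragraph{Remarks:}
\begin{enumerate}
\item Discarding the last term of \eqref{eq:key} gives $\frac1n\|\bs{w}\|_2^2\geq n(1-\mu)^2/\|\bs{a}_{.j}\|_2^2$, which is the bound of \cite[Lemma 3.1]{JM}. One could therefore also replace the Fenchel dual in \cite{BSSR} by the Lagrangian argument of \cite{JM}. That route still requires two auxiliary optimizations, a comparison of objective values, and a separate argument for uniqueness. Inequality \eqref{eq:key} makes all of these unnecessary.

\item The inequality also shows that the solution is stable. In the range of Theorem~\ref{thm:main}, a feasible $\bs{w}$ whose objective value is within $\delta$ of the optimum satisfies $\frac1n\|\bs{w}-\bs{v}_j\|_2^2\leq\delta$.

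\item We have $\bs{v}_j=\bs{Am}_j$ for $\bs{m}_j:=n(1-\mu)\bs{e}_j/\|\bs{a}_{.j}\|_2^2$. Hence, in the same range, the solution set of the original program of \cite{JM} is exactly $\bs{m}_j+\ker\bs{A}$.
\end{enumerate}

\subsection{The Choice of $\mu$ for Random Sensing Matrices}
The asymptotic theory of \cite{JM} uses $\mu$ of order $\sqrt{(\log p)/n}$. The next result shows that such a choice falls in the range of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:random}
Let $\bs{A}$ satisfy \textbf{D1}--\textbf{D3}, and let $K$ satisfy \eqref{eq:K}. Suppose that $n\geq32\log p$ and that
\[
\mu_0:=2\sqrt2\,K^2\sqrt{\frac{C_{\max}}{C_{\min}}}\sqrt{\frac{\log p}{n}}\ \leq\ 1 .
\]
With probability at least $1-2/p^2$, every column of $\bs{A}$ is nonzero and $\frac{\rho}{1+\rho}<\mu_0$. On this event, $\bs{v}_j$ is the unique solution of $\mathcal{P}_j$ for all $j\in[p]$ and all $\mu\in[\mu_0,1]$.
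\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item Theorem~2 of \cite{BSSR} asserts the following. If \textbf{D1}--\textbf{D3} hold, $\frac{\sqrt2}{1+\sqrt2}<c<1$, and $p>n\geq\frac{4C_{\max}^2\kappa^4}{C_{\min}^2(1-c)^2}\log p$, then
\begin{equation}\label{eq:theirs}
\frac{\rho}{1+\rho}\leq2\sqrt2\,\frac{\kappa^2}{c}\frac{C_{\max}}{C_{\min}}\sqrt{\frac{\log p}{n}}
\end{equation}
with probability at least $1-2/p-1/p^2$. With $\kappa$ defined by \eqref{eq:kappa}, as it is in \cite{BSSR}, the constant in \eqref{eq:theirs} is too small (see Section~\ref{sec:gauss}).

\item With $K$ in place of $\kappa$, that assertion follows from Theorem~\ref{thm:random}. Indeed, Jensen's inequality applied to \eqref{eq:K} gives $K^2\geq1/\log2$, so $K^4>2$. Since also $1-c<1/2$, the hypothesis on $n$ implies $n\geq32\log p$. The right side of \eqref{eq:theirs} is at least $\mu_0$ and at most $\sqrt2(1-c)/c<1$. Thus Theorem~\ref{thm:random} applies, and it gives a smaller threshold with a smaller failure probability.
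\end{enumerate}

Theorem~\ref{thm:random} is proved in Appendix~\ref{app:random}. The argument in \cite{BSSR} estimates the numerator and the denominator of $\rho$ separately. We work instead with the feasibility conditions $\pm(1-\mu)\bs{a}_{.i}^\top\bs{a}_{.j}-\mu\|\bs{a}_{.j}\|_2^2\leq0$. Each left side is a sum of i.i.d.\ terms with negative mean, so one tail bound suffices. We use the following explicit form of Bernstein's inequality.

\begin{lemma}\label{lem:tail}
Let $0<t\leq1/2$, and let $U_1,\ldots,U_n$ be i.i.d.\ with $Ee^{|U_1|}\leq2$ and $EU_1\leq-t$. Then $P\left(\sum_{k=1}^nU_k\geq0\right)\leq e^{-nt^2/2}$.
\end{lemma}
Appendix~\ref{app:tail} proves the lemma by the usual Chernoff method.

\section{Results for Gaussian Sensing Matrices}\label{sec:gauss}
\paragraph{Aim:} We show that the constant in \eqref{eq:theirs} has to be changed. The example does not affect Theorem~\ref{thm:main}.

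\paragraph{Sensing matrix:} Let $\bs{A}$ have i.i.d.\ $\mathcal{N}(0,1)$ entries, with $p=2n$. Take $C_{\min}=C_{\max}=1$ and $c=0.95$.

\begin{proposition}\label{prop:gauss}
For this ensemble $\kappa^2=2/\pi$, and
\[
P\left(\frac{\rho}{1+\rho}\leq1.9\sqrt{\frac{\log p}{n}}\right)\longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{proposition}
The second claim reflects the known fact that the coherence of such a matrix is asymptotic to $2\sqrt{(\log p)/n}$ \cite{Jiang,CJ1}. Appendix~\ref{app:gauss} gives a direct proof.

\paragraph{Observation:} The hypotheses of \cite[Theorem 2]{BSSR} hold for all large $n$. However, the coefficient of $\sqrt{(\log p)/n}$ in \eqref{eq:theirs} is $4\sqrt2/(0.95\pi)<1.9$, so the probability of \eqref{eq:theirs} tends to zero. The discrepancy arises because the proof in \cite{BSSR} assigns numerical values to unspecified absolute constants from \cite{Ver}, where the norm is also normalized differently. By Theorem~\ref{thm:random}, the rate claimed in \cite{BSSR} is correct.

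\section{Conclusion}
The closed-form debiasing weights of \cite{BSSR} are optimal because each is the shortest vector satisfying one of the constraints of its program. This observation proves their main theorem, with uniqueness, without any duality theory. The remaining constraints only determine the range of $\mu$, and for sub-Gaussian matrices with uncorrelated entries one tail bound verifies all of them.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $\mu>1$, then $\bs{0}$ is feasible and $\bs{v}_j\neq\bs{0}$, so $\bs{v}_j$ is not optimal. Assume from now on that $\mu\leq1$.

\paragraph{Optimality:} Let $\bs{w}$ be feasible for $\mathcal{P}_j$. The $j^{\text{th}}$ coordinate of the constraint gives $\bs{a}_{.j}^\top\bs{w}\geq n(1-\mu)=\bs{a}_{.j}^\top\bs{v}_j$. As $\bs{v}_j$ is a nonnegative multiple of $\bs{a}_{.j}$, we get $\bs{v}_j^\top(\bs{w}-\bs{v}_j)\geq0$, and so
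\[
\|\bs{w}\|_2^2-\|\bs{v}_j\|_2^2=2\bs{v}_j^\top(\bs{w}-\bs{v}_j)+\|\bs{w}-\bs{v}_j\|_2^2\ \geq\ \|\bs{w}-\bs{v}_j\|_2^2 .
\]
Hence $\bs{v}_j$ solves $\mathcal{P}_j$ if and only if it is feasible, and it is then the only solution.

\paragraph{Feasibility:} The vector $\frac1n\bs{A}^\top\bs{v}_j-\bs{e}_j$ has entry $-\mu$ in position $j$, and entry $(1-\mu)\bs{a}_{.i}^\top\bs{a}_{.j}/\|\bs{a}_{.j}\|_2^2$ in each position $i\neq j$. So all the $\bs{v}_j$ are feasible if and only if $\mu\geq0$ and $(1-\mu)\rho\leq\mu$, that is, if and only if $\mu\geq\rho/(1+\rho)$. \done

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}
Put $t:=\sqrt{8(\log p)/n}\leq1/2$. Fix $i\neq j$ and $\varepsilon\in\{-1,1\}$, and let $\bs{x}:=\varepsilon(1-\mu_0)\bs{e}_i-\mu_0\bs{e}_j$. Then $0<\|\bs{x}\|_2\leq1$, so $\bs{x}^\top\bs{\Sigma x}\leq C_{\max}$. For $k\in[n]$ define
\[
X_k:=\frac{\bs{x}^\top\bs{a}_{k.}}{K\sqrt{C_{\max}}},\qquad
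Y_k:=\frac{a_{kj}}{K\sqrt{\Sigma_{jj}}},\qquad U_k:=X_kY_k .
\]
Since $e^{|U_k|}\leq e^{(X_k^2+Y_k^2)/2}\leq\frac12(e^{X_k^2}+e^{Y_k^2})$, condition \eqref{eq:K} gives $Ee^{|U_k|}\leq2$. (This is the usual estimate for a product of sub-Gaussian variables \cite[Lemma 2.7.7]{Ver}.) By \textbf{D3} and the bound $\Sigma_{jj}\geq C_{\min}$,
\[
EU_k=-\frac{\mu_0}{K^2}\sqrt{\frac{\Sigma_{jj}}{C_{\max}}}\leq-t .
\]
Lemma~\ref{lem:tail} therefore yields
\[
P\left(\varepsilon(1-\mu_0)\bs{a}_{.i}^\top\bs{a}_{.j}\geq\mu_0\|\bs{a}_{.j}\|_2^2\right)
=P\Big(\sum_{k=1}^nU_k\geq0\Big)\leq e^{-nt^2/2}=p^{-4}.
\]
There are fewer than $2p^2$ triples $(i,j,\varepsilon)$. Thus, with probability at least $1-2/p^2$,
\[
(1-\mu_0)|\bs{a}_{.i}^\top\bs{a}_{.j}|<\mu_0\|\bs{a}_{.j}\|_2^2\qquad\text{for all }i\neq j .
\]
These strict inequalities force every column to be nonzero. They also give $(1-\mu_0)\rho<\mu_0$, which is $\rho/(1+\rho)<\mu_0$. The last assertion follows from Theorem~\ref{thm:main}. \done

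\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
For $x\geq0$ we have $8(e^x-1-x)\leq e^{2x}-1$, because the right side minus the left side vanishes at $0$ and has derivative $2(e^x-2)^2$. Given $u\in\mathbb{R}$, take $x=|u|/2$. As $2t\leq1$,
\[
e^{tu}-1-tu\leq\sum_{m\geq2}\frac{(2tx)^m}{m!}\leq4t^2(e^x-1-x)\leq\frac{t^2}{2}\left(e^{|u|}-1\right).
\]
Hence $Ee^{tU_1}\leq1-t^2+t^2/2\leq e^{-t^2/2}$. By Markov's inequality and independence, $P(\sum_kU_k\geq0)\leq(Ee^{tU_1})^n\leq e^{-nt^2/2}$. \done

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
\paragraph{The value of $\kappa$:} The inner product of a row with a unit vector is a standard normal variable $g$, and $E|g|^q=2^{q/2}\Gamma(\frac{q+1}{2})/\sqrt\pi$. Let $h(q):=q\log(2q/\pi)-2\log E|g|^q$, so that $h(1)=0$. We use the classical bound $\Gamma'(x)/\Gamma(x)\leq\log x-1/(2x)$ for $x>0$, followed by $\log y\geq1-1/y$. For $q\geq1$ they give
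\[
h'(q)\geq1-\log\pi+\log\frac{2q}{q+1}+\frac1{q+1}\geq1-\log\pi+\frac{q-1}{2q}+\frac1{2q}=\frac32-\log\pi>0 .
\]
Thus $E|g|^q\leq(2q/\pi)^{q/2}$ for $q\geq1$, with equality at $q=1$. This says that $\kappa^2=2/\pi$.

\paragraph{The size of $\rho$:} The vectors $\bs{u}_j:=\bs{a}_{.j}/\|\bs{a}_{.j}\|_2$ are independent and uniform on the unit sphere. Placing the shorter column of each pair in the denominator of \eqref{eq:v} shows that $\rho\geq\max_{i<j}|\bs{u}_i^\top\bs{u}_j|$.

Let $\tau:=1.95\sqrt{(\log p)/n}$. The events $\{|\bs{u}_i^\top\bs{u}_j|>\tau\}$, for $i<j$, have a common probability $\theta$. They are pairwise independent, a fact also used in \cite{CJ2}. This is clear for disjoint pairs. Two events that share an index are conditionally independent given the shared vector, and by rotation invariance each has conditional probability $\theta$.

The density of $\bs{u}_1^\top\bs{u}_2$ on $(-1,1)$ is $c_n(1-x^2)^{(n-3)/2}$, where $c_n\sim\sqrt{n/(2\pi)}$. Integrating over $[\tau,\tau+n^{-1/2}]$ gives, for large $n$,
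\[
\theta\geq c_nn^{-1/2}\left(1-(\tau+n^{-1/2})^2\right)^{(n-3)/2}=p^{-1.95^2/2+o(1)} .
\]
Since $1.95^2/2<2$, we have $\binom p2\theta\to\infty$. By Chebyshev's inequality, the probability that none of the events occurs is at most $1/\big(\binom p2\theta\big)$, which tends to zero. If one of them occurs and $n$ is large, then $\frac{\rho}{1+\rho}>\frac{\tau}{1+\tau}>1.9\sqrt{(\log p)/n}$. \done

\subsection{Comparison of sub-Gaussian norms}\label{app:norms}
This is the standard comparison \cite[Section 2.5]{Ver}, with the constant made explicit. For $\bs{x}\neq\bs{0}$ let $Z:=\bs{x}^\top\bs{a}_{1.}/\sqrt{\bs{x}^\top\bs{\Sigma x}}$. By \eqref{eq:kappa}, $EZ^{2m}\leq(2m\kappa^2)^m$ for every integer $m\geq1$. Also $m^m/m!\leq e^{m-1}$, by induction from $(1+1/m)^m\leq e$. Therefore
\[
E\exp\left(\frac{Z^2}{2(1+e)\kappa^2}\right)\leq1+\frac1e\sum_{m\geq1}\left(\frac{e}{1+e}\right)^m=2,
\]
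and \eqref{eq:K} holds with $K^2=2(1+e)\kappa^2$. \done

\end{document}
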